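\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\AVC}{AVC}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\title{Adversarial VC-dimension and Sample Complexity of\\ Neural Networks under Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single neuron on $\R^d$ has adversarial VC-dimension $d+1$, whichever norm constrains the adversary. We determine how much of this survives in networks. For $d\ge3$, a tame affine-invariant class has finite adversarial VC-dimension under every norm if and only if all its decision regions are convex polyhedra. Otherwise the dimension is infinite for a generic norm, and this already happens with two sign, ReLU, sigmoid or tanh neurons. In the plane it is finite for every tame class and every norm. The failure also affects learning. Under a generic norm, sign networks with $k$ hidden neurons can be learned robustly only by sign networks with $\Omega(kd)$ first-layer neurons, whatever the algorithm and the sample size, and $6kd$ neurons always suffice. Finally, for an $\ell_p$ attack that passes through a fixed linear feature map, the adversarial VC-dimension is bounded independently of the map exactly when $p\in\{2,4/3,6/5,\dots\}$.
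\end{abstract}

\section{Introduction}

Cullina et al.\ \cite{cullina} proved that an evasion adversary does not increase the VC-dimension of halfspaces, and their theorem holds for every norm. Qi and Wilder \cite{qi} sought to carry this over to networks of sign neurons with $|E|$ weights. They stated a bound of $O(|E|\log|E|)$ for $\ell_p$ attacks and asked about ReLU, sigmoid and tanh networks. Their argument uses the norm only through the theorem on halfspaces. It therefore raises a basic question: does the architecture alone control the sample complexity of robust learning, as it does for one neuron? The question matters even for $\ell_p$ attacks, because a linear feature map turns an $\ell_p$ ball into the ball of another norm.

In this paper we answer the question in three steps. First, we classify the tame affine-invariant classes whose adversarial VC-dimension is finite for all norms (Theorem~\ref{thm:class}). With three or more inputs, two hidden neurons already make it infinite for a generic norm. Second, we show that no training algorithm and no amount of data can compensate unless the network is widened. To learn a perfectly robust sign network with $k$ hidden neurons, $\Theta(kd)$ first-layer sign neurons are necessary and sufficient, and with $o(kd)$ the worst-case risk is $1/2-o(1)$ (Theorem~\ref{thm:learn}). Third, we find the $\ell_p$ attacks under which the dimension stays bounded behind every linear feature map (Theorem~\ref{thm:lp}).

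Specially constructed classes with small VC-dimension and large adversarial VC-dimension appear in \cite{cullina}. Montasser et al.\ \cite{mhs} constructed classes with no proper robust learner, and showed that every VC class has an improper one. Montasser \cite{montasser} and Hanneke and Shaeiri \cite{hs} reduced the improper sample complexity to linear in the VC-dimension. The former also proves a lower bound on the number of calls to a robust training oracle. Our lower bound concerns the size of the output and applies to all algorithms. It differs from the size bounds of Li et al.\ \cite{li} in that a small robust network exists for our data. Filmus et al.\ \cite{filmus} prove learnability when both the class and the neighborhoods are definable in an o-minimal structure, whereas we assume nothing about the norm.

The closest geometric result is due to Nasz\'odi and Taschuk \cite{nt}: translates of a convex body have bounded VC-dimension in $\R^2$, but not in $\R^3$. In our language, this is the case of a classifier that is negative at a single point. The device of building many prescribed pieces into one convex body appears there and in the work of Holmsen and Matou\v{s}ek \cite{hm} on line transversals.

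We begin with the framework and a lemma for constructing norms. The three theorems then follow in order.

\subsection{Learning against a norm-bounded adversary}

We identify a norm on $\R^d$ with its closed unit ball $K$, and absorb the attack radius into the norm. The adversary may move $x$ anywhere in $x+\inte K$. A classifier $h:\R^d\to\{\pm1\}$ has loss $0$ on $(x,y)$ if $h=y$ on this whole ball, and loss $1$ otherwise. The adversarial risk $L_P(h,K)$ is the expected loss under $P$. A distribution is \emph{realizable} by $\cH$ if some $h\in\cH$ has risk zero. The adversarial VC-dimension $\AVC(\cH,K)$ is the VC-dimension of the class of loss functions.

We use open balls so that tie-breaking on decision boundaries plays no role. All our lower bounds hold for closed balls too, with the same proofs. We write $\Ball_\rho$ for the open Euclidean ball of radius $\rho$ about the origin.

\subsection{Corrupted networks and decision regions}

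Put $\Omega_y(h)=\inte h^{-1}(y)$. The loss on $(x,y)$ is zero exactly when $x+\inte K\subseteq\Omega_y(h)$. The \emph{decision regions} of $h$ are the connected components of $\Omega_{1}(h)$ and $\Omega_{-1}(h)$. A \emph{convex polyhedron} means an intersection of finitely many, possibly zero, open halfspaces.

The corrupted hypothesis of \cite{cullina} outputs $\bot$ when $h$ is not constant on the ball. The argument of \cite{qi} corrupts each first-layer neuron and then composes. This step is not valid, since the corrupted network is not a function of its corrupted neurons. For the AND of two neurons, a ball that crosses both hyperplanes may or may not meet the wedge where both fire.

\subsection{Generic norms}

The unit balls of norms on $\R^d$ form a Baire space under the Hausdorff distance. A property holds for a \emph{generic} norm if it holds on a countable intersection of dense open sets. It then holds for some norms arbitrarily close to any given one, such as $\ell_2$ or $\ell_\infty$.

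Each of our constructions is a finite list of requirements of two kinds: $x+K\subseteq O$ with $O$ open, and $z\in x+K$. If $K$ meets them, then for small $\epsilon>0$ all unit balls close to $(1+\epsilon)K$ meet them, and with $z\in x+\inte K$. Moreover, our classes are invariant under affine changes of coordinates. For a set $\cU$ of norms, call the image of a member of $\cU$ under an invertible affine map a \emph{$\cU$-ball}. We obtain the following principle.

\begin{quote}
$(\ast)$ If, for every nonempty open $\cU$, a construction can be carried out with translates of a $\cU$-ball, then it can be carried out for a dense open set of norms.
\end{quote}

The next lemma provides $\cU$-balls with a prescribed tip.

\begin{lemma}\label{lem:tip}
Let $\cU$ be a nonempty open set of norms, $\Gamma$ a nonempty open convex cone, and $\rho>0$. There is $\eta\in(0,\rho)$ such that for every nonempty finite $Z\subseteq\Ball_\eta$ some $\cU$-ball $B\subseteq\Ball_\rho$ satisfies
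\[
Z\subseteq B\subseteq\conv Z+(\Gamma\cup\{0\}).
\]
By rescaling, every nonempty finite $Z$ has such a $B$ if we drop the condition $B\subseteq\Ball_\rho$.
\end{lemma}

\begin{proof}
Take a polytope $K_0\in\cU$ and a vertex $v$. The cone generated by $K_0-v$ is closed and pointed. After applying an invertible linear map to $\cU$, we may therefore assume $K_0-v\subseteq(\Gamma\cup\{0\})\cap\Ball_{\rho/2}$. In particular $-v\in\Gamma$. Put
\[
K=\conv\big(K_0\cup\pm((1+\tau)v+Z)\big),\qquad B=K-(1+\tau)v.
\]
Choose $\tau>0$ and then $\eta$ so small that $-\tau v+\Ball_{2\eta}\subseteq\Gamma$, and that $K\in\cU$ and $B\subseteq\Ball_\rho$ for all $Z\subseteq\Ball_\eta$. The set $B$ is the convex hull of $Z$, $K_0-v-\tau v$ and $-2(1+\tau)v-Z$. The last two sets lie in $z+\Gamma$ for any $z\in Z$.
\end{proof}

\section{Adversarial VC-dimension under Arbitrary Norms}

\subsection{Define the Hypothesis Classes}

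A class $\cH$ is \emph{affine-invariant} if $h\circ g\in\cH$ for every $h\in\cH$ and every invertible affine map $g$. Any network with a fully connected first layer gives such a class.

A class $\{h_\theta\}$ is \emph{tame} if $\{(\theta,z):h_\theta(z)=1\}$ is definable in an o-minimal expansion of the real field. This covers every fixed architecture with sign, ReLU, sigmoid or tanh activations \cite{wilkie}. We use two standard facts \cite[Chapters 3, 5, 7]{vdd}. First, every member of a definable family of sets is a union of a bounded number of connected $C^2$ cells, drawn from finitely many definable families. Second, a definable family has finite VC-dimension. We also use that Boolean combinations of boundedly many sets from classes of bounded VC-dimension have bounded VC-dimension.

Let $\cH_k^\sigma$ be the class of networks on $\R^d$ with one hidden layer of $k$ neurons, activation $\sigma$, and a threshold output. Here $\sigma$ is one of the four activations above, so it is nondecreasing, nonconstant and bounded below. Choose $s,\theta$ with $2\inf\sigma<\theta<\inf\sigma+\sigma(s)$. For linear forms $\ell_1,\ell_2$, the network $h$ that tests $\sigma(\ell_1)+\sigma(\ell_2)>\theta$ satisfies, for some constant $s'$,
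\begin{equation}\label{eq:wedge}
h=1\ \text{ where }\max(\ell_1,\ell_2)>s,\qquad h=-1\ \text{ where }\max(\ell_1,\ell_2)<s'.
\end{equation}

\subsection{Classes with Bounded Adversarial VC-dimension}

\begin{lemma}\label{lem:poly}
If $\cH$ is tame and all its decision regions are convex polyhedra, then $\sup_K\AVC(\cH,K)<\infty$.
\end{lemma}

\begin{proof}
The number of decision regions of $h$, and the number of cells of $\partial\Omega_y(h)$, are bounded over $\cH$. A $(d-1)$-dimensional cell of this boundary lies in a finite union of hyperplanes. Its tangent space is continuous and takes finitely many values, so the cell lies in a single hyperplane. Hence the total number of facets is bounded too.

An open ball is connected, so it lies in $\Omega_y(h)$ exactly when it lies in all the halfspaces defining one region. For each such halfspace, this is a halfspace condition on the center. Thus, for each label, the centers with loss zero form a Boolean combination of boundedly many halfspaces, whatever $K$ is.
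\end{proof}

In the plane, the shape of the regions is irrelevant.

\begin{lemma}\label{lem:plane}
If $d\le2$ and $\cH$ is tame, then $\sup_K\AVC(\cH,K)<\infty$.
\end{lemma}

\begin{proof}
For $d=1$ use Lemma~\ref{lem:poly}. Let $d=2$. The loss on $(x,y)$ is $1$ exactly when $x\notin\Omega_y(h)$ or the open ball meets $\partial\Omega_y(h)$. This boundary is a union of boundedly many graphs of continuous functions, each over an interval (possibly a point) of one of the axes. So it suffices to take one definable family of such functions $\varphi:I_\varphi\to\R$, and bound the VC-dimension of the condition that the ball meets the graph of $\varphi$.

Write $x+\inte K=\{(a,c):f_x(a)<c<g_x(a)\}$, where $f_x=+\infty$ and $g_x=-\infty$ outside the projection $J_x$ of the ball. The interval $I_\varphi\cap J_x$ is covered by the relatively open sets $\{\varphi<g_x\}$ and $\{\varphi>f_x\}$. By connectedness, the ball meets the graph exactly when both are nonempty. By symmetry it suffices to treat the condition that $\varphi<g_x$ somewhere.

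Suppose this condition shatters $x_1,\dots,x_m$, listed by nondecreasing first coordinate. Let $\varphi_1$ select the odd indices and $\varphi_0$ the even ones. Extend both by $+\infty$, and read their subscripts modulo $2$. For each $j$ there is $a_j$ with
\[
g_{x_{j\pm1}}(a_j)\le\varphi_j(a_j)<g_{x_j}(a_j)\le\varphi_{j+1}(a_j).
\]
The function $g_{x_{j+1}}$ is the concave function $g_{x_j}$ shifted vertically and weakly to the right. So $g_{x_{j+1}}-g_{x_j}$ is nondecreasing on $J_{x_j}\cup J_{x_{j+1}}$. It is negative at $a_j$ and positive at $a_{j+1}$, which gives $a_j<a_{j+1}$. The set $\{\varphi_1<\varphi_0\}$ therefore has at least $m/2$ components. These sets form a definable family that does not involve $K$, so $m$ is bounded.
\end{proof}

\subsection{Classes with Infinite Adversarial VC-dimension}

In this subsection $d\ge3$, and $\Omega$ is a definable open set with a component $U$ that is not a convex polyhedron. Put $A=\R^d\setminus\Omega$, so that $\partial U\subseteq A$. We first find many surfaces that touch $A$ with different slopes and share a parabolic symmetry.

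\begin{lemma}\label{lem:fan}
There are affine coordinates $(a,w,c)\in\R\times\R^{d-2}\times\R$ and $\rho>0$ with the following property. For every $m$ and $\eta>0$ there are a strictly convex quadratic $\chi(a)$ with $\chi(0)=0$, $C^1$ functions $\psi_1(w),\dots,\psi_m(w)$, and points $z_i=(a_i,w_i,c_i)\in A\cap\Ball_\eta$ such that:
\begin{enumerate}
\item[(a)] $\chi$ and the $\psi_i$ are $1$-Lipschitz on $\Ball_\rho$;
\item[(b)] $F_i=c+\chi(a)-\psi_i(w)$ is nonnegative on $A\cap\Ball_\rho$, and $z_i$ is its unique zero there with $w=w_i$;
\item[(c)] the gradients $\gamma_i=\nabla\psi_i(w_i)$ are distinct.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $w=(b,e)$ with $b\in\R$ and $e\in\R^{d-3}$.

\emph{Suppose $U$ is not convex.} Since $U$ is polygonally connected, some nondegenerate triangle has two sides in $U$ and a third side that meets $A$. Place it in the plane $a=0$, $e=0$ as $\{|b|-1\le c\le0\}$, with the third side on top. Let
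\[
C=\{|b|-1\le c\le\tau,\ |(a,e)|\le\tau\},
\]
with $\tau>0$ so small that the part of $C$ where $c=|b|-1$ lies in $U$. Take $\epsilon>0$ small and $\Lambda_0$ large. Then $c-\epsilon b^2+\Lambda_0(a^2+|e|^2)$ is positive on the rest of $\partial C$, while its minimum on $A\cap C$ is at most $0$. So this minimum is attained in the interior of $C$. Move a minimizer to the origin and absorb the resulting linear terms into $c$. Now $0\in A$, and $c\ge\epsilon b^2-\Lambda_0(a^2+|e|^2)$ on $A\cap\overline{\Ball}_\rho$ for small $\rho$. Put $\Lambda=\Lambda_0+1$, and take $\rho\le1/(4\Lambda)$.

The origin is the unique minimizer of $G=c+\Lambda(a^2+|e|^2)$ on the compact set $A\cap\overline{\Ball}_\rho$. Hence the minimizers of $G-\alpha a-\beta b$ on this set tend to $0$ as $\alpha,\beta\to0$. Fix small distinct $\beta_1,\dots,\beta_m$, and let $\mu_i(\alpha)$ be the minimum for $\beta=\beta_i$. Each $\mu_i$ is concave, so there is a small $\alpha$ at which all are differentiable. For this $\alpha$, all minimizers for $\beta_i$ have $a=-\mu_i'(\alpha)$. Let $z_i$ be one of them, and take
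\[
\chi=\Lambda a^2-\alpha a,\qquad \psi_i=\beta_ib-\Lambda|e|^2+\mu_i(\alpha).
\]

\emph{Suppose $U$ is convex.} The $(d-1)$-dimensional cells of $\partial U$ are open in $\partial U$, and their union is dense in it. If all were flat, then $\partial U$ would lie in finitely many supporting hyperplanes and $U$ would be a polyhedron. So near some boundary point we can write $U=\{c<\varphi(a,w)\}$, where $\varphi$ is $C^2$, $\varphi(0)=0$, $\nabla\varphi(0)=0$, the Hessian at $0$ is diagonal, and $\varphi_{bb}(0)\ne0$.

Take $\chi=\Lambda a^2$ with $2\Lambda>|\varphi_{aa}(0)|$. Near the origin, $\varphi+\chi$ is strictly convex in $a$, and by the implicit function theorem its minimizer $a(w)$ is $C^1$. Let $\psi(w)$ be the minimum value. Then $\nabla\psi(w)=\nabla_w\varphi(a(w),w)$, so $\nabla\psi(0)=0$ and $\psi_{bb}(0)=\varphi_{bb}(0)\ne0$. Take $\rho$ small and all $\psi_i=\psi$. Let the $w_i$ be small distinct points on the $b$-axis, and let $z_i$ be the point of the graph of $\varphi$ above $(a(w_i),w_i)$. Property (b) holds because $c\ge\varphi$ on $A$ near the origin.
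\end{proof}

We now slide $\Omega$ along the parabolas. Each slope $\gamma_i$ will use its own part of the ball, and that part records the positions at which the $i$th example is attacked.

\begin{lemma}\label{lem:shatter}
For every $m$ and every nonempty open $\cU$, there are a $\cU$-ball $B$, vectors $x_1,\dots,x_m$, and invertible affine images $\Omega_S$ of $\Omega$ for $S\subseteq[m]$, such that $x_i+B\subseteq\Omega_S$ exactly when $i\notin S$.
\end{lemma}

\begin{proof}
Take the coordinates and $\rho$ of Lemma~\ref{lem:fan}. Let $\eta$ be given by Lemma~\ref{lem:tip} for $\Gamma=\{c<-|a|-|w|\}$ and radius $\rho/4$. Apply Lemma~\ref{lem:fan} with $\eta/8$. The maps
\[
g_t(a,w,c)=\big(a+t,\ w,\ c+\chi(a)-\chi(a+t)\big)
\]
are affine, satisfy $g_sg_t=g_{s+t}$, and preserve every $F_i$. Choose small distinct numbers $t_S$, put $\Omega_S=g_{t_S}\Omega$, and for small $\epsilon>0$ define
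\begin{align*}
v_j&=(0,\,-\gamma_j,\,-|\gamma_j|^2/2),\qquad x_i=(0,w_i,\psi_i(w_i))-\epsilon v_i,\\
Z&=\{(a_j+t_S,\,0,\,-\chi(a_j+t_S))+\epsilon v_j:\ j\in S\subseteq[m]\}.
\end{align*}
We can ensure $Z\subseteq\Ball_\eta$, $|x_i|<\rho/4$ and $g_{-t_S}\Ball_{\rho/2}\subseteq\Ball_\rho$. Let $B$ be the $\cU$-ball that Lemma~\ref{lem:tip} gives for $Z$.

If $i\in S$, then $x_i+Z$ contains $g_{t_S}z_i$, which is not in $\Omega_S$.

For the converse, we claim that $F_i<0$ on $x_i+B$ except at the points $g_{t_{S'}}z_i$ with $i\in S'$. Take $z\in x_i+\conv Z$, and let $\lambda_j$ be the total weight that it puts on points of $Z$ with index $j$. Its $w$-coordinate is $w_i+\epsilon\sum_j\lambda_j(\gamma_i-\gamma_j)$. Jensen's inequality for $\chi$ and the first-order expansion of $\psi_i$ give
\begin{align*}
F_i(z)&\le\frac\epsilon2\sum_j\lambda_j(|\gamma_i|^2-|\gamma_j|^2)-\epsilon\sum_j\lambda_j\langle\gamma_i,\gamma_i-\gamma_j\rangle+o(\epsilon(1-\lambda_i))\\
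&=-\frac\epsilon2\sum_j\lambda_j|\gamma_i-\gamma_j|^2+o(\epsilon(1-\lambda_i)),
\end{align*}
uniformly in the weights. By (c), for small $\epsilon$ this is negative whenever $\lambda_i<1$. If $\lambda_i=1$, strict convexity of $\chi$ gives $F_i(z)<0$ unless $z$ is one of the exceptional points, where $F_i=0$. By (a), adding a vector of $\Gamma$ strictly decreases $F_i$ within $\Ball_\rho$. This proves the claim.

Now let $i\notin S$ and $z\in x_i+B$. The point $g_{-t_S}z\in\Ball_\rho$ either has $F_i<0$, or equals $g_tz_i$ for some $t\ne0$. In both cases (b) shows that it is not in $A$. Hence $z\in\Omega_S$.
\end{proof}

These lemmas combine into the classification.

\begin{theorem}\label{thm:class}
Let $\cH$ be a tame affine-invariant class on $\R^d$.
\begin{enumerate}
\item[(i)] If $d\le2$, or if every decision region of every $h\in\cH$ is a convex polyhedron, then $\sup_K\AVC(\cH,K)<\infty$.
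\item[(ii)] In all other cases, $\AVC(\cH,K)=\infty$ for a generic norm $K$.
\end{enumerate}
In particular, for $d\ge3$ and $k\ge2$, the sign, ReLU, sigmoid and tanh classes $\cH_k^\sigma$ have infinite adversarial VC-dimension under a generic norm.
\end{theorem}

\begin{proof}
Part (i) is Lemmas~\ref{lem:poly} and~\ref{lem:plane}. For (ii), apply Lemma~\ref{lem:shatter} to an offending set $\Omega_y(h)$. By $(\ast)$, $\AVC(\cH,K)\ge m$ on a dense open set of norms. Intersect these sets over $m$.

Finally, take independent forms in \eqref{eq:wedge}. One decision region contains the connected set $\{\max(\ell_1,\ell_2)>s\}$, whose convex hull is $\R^d$. The region is not all of $\R^d$, so it is not convex.
\end{proof}

The nonconvex case of Lemma~\ref{lem:fan} did not use definability. So (ii) holds for every affine-invariant class on $\R^d$, $d\ge3$, that has a nonconvex decision region, with any depth and any activation.

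\section{Sample Complexity of Neural Networks with Sign Activation}

Infinite adversarial VC-dimension rules out uniform convergence, but a carefully chosen algorithm might still learn. We now determine how wide its output must be.

\subsection{Define the Learning Problem}

The target class is $\cH_k=\cH_k^{\mathrm{sign}}$, with neurons taking values $\pm1$. The learner outputs a member of $\cG_W$, the class of all classifiers determined by the signs of $W$ affine forms. This contains every sign network in which only $W$ neurons read the input, whatever its later layers are. The learner knows $K$ and may be randomized.

Let $d\ge4$ and $k\ge2$. Put
\[
D=\lfloor(d-4)/6\rfloor,\qquad G=\lfloor k/2\rfloor,\qquad W_0=G(D+1).
\]
Let $\cP_j$ be the space of real univariate polynomials of degree at most $j$. Put $E=\cP_{2D}\times\cP_D$, with the Euclidean norm on coefficients. Note that $2\dim E=6D+4\le d$.

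For integers $L>2D+1$ and $M$, let $\mathcal B$ be the set of polynomials in $\cP_D$ with all $D+1$ coefficients in $[L]$. For $\beta\in\mathcal B$ and $T\subseteq[M]$, define the open convex cones
\begin{align*}
Q&=\{(p,q)\in E:\ p(t)>0\text{ and }q(t)>0\text{ for all }t\in[M]\},\\
P_{\beta,T}&=\{(p,q)\in E:\ p(t)+\beta(t)q(t)<0\text{ for all }t\in T\}.
\end{align*}
For any $t\in T$, the two neurons with inputs $p(t)$ and $q(t)$ distinguish $Q$ from $P_{\beta,T}$, because $\beta(t)>0$. We will show that $D$ neurons cannot do so without guessing an element of $T$.

\subsection{Narrow Networks Cannot Learn}

The first lemma uses a classical perturbation argument for spaces of matrices of bounded rank \cite{flanders}.

\begin{lemma}\label{lem:square}
Let $V_1\subseteq\cP_{2D}$ and $V_2\subseteq\cP_D$ be subspaces whose codimensions sum to at most $D$. For all but a fraction $(2D+1)/L$ of the $\beta\in\mathcal B$, there are $(p,q)\in V_1\times V_2$ and a nonzero $r\in\cP_D$ with $p+\beta q=r^2$.
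\end{lemma}

\begin{proof}
For $\beta\in\cP_D$ define $A_\beta:V_1\times V_2\to\cP_{2D}$ by $A_\beta(p,q)=p+\beta q$. The minors of $A_\beta$ have degree at most $2D+1$ in $\beta$. By the Schwartz--Zippel lemma, all but the stated fraction of $\mathcal B$ attain the largest rank that occurs on $\cP_D$. Fix such a $\beta$.

The requirements $r\in V_2$ and $\beta r\in V_1$ are at most $D$ linear conditions on $\cP_D$, so some $r\ne0$ meets them. Then $A_{\beta+\epsilon r}(-\beta r,r)=\epsilon r^2$. Choose vectors $v_j$ whose images form a basis of the range of $A_\beta$. If $r^2$ were outside that range, then $r^2$ and the vectors $A_{\beta+\epsilon r}v_j$ would be independent for small $\epsilon\ne0$. All of them lie in the range of $A_{\beta+\epsilon r}$, contradicting maximality of the rank.
\end{proof}

Call an affine form on $E$ \emph{pure} if it is a unit linear form in $p$ alone, a unit linear form in $q$ alone, or a constant $\pm1$.

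\begin{lemma}\label{lem:witness}
There are a finite set $Y\subseteq E$ and $\kappa>0$ with the following property. For every list of at most $D$ pure forms, and all but a fraction $(2D+1)/L$ of the $\beta\in\mathcal B$, there are
\[
R\subseteq[M]\text{ with }|R|\le D,\qquad e\in Y\cap Q,\qquad z\in Y\cap P_{\beta,[M]\setminus R}
\]
such that each form in the list is greater than $\kappa$ at both $e$ and $z$, or less than $-\kappa$ at both.
\end{lemma}

\begin{proof}
Fix a list, and choose $e\in Q$ at which none of its forms vanishes. Let $V_1$ and $V_2$ be the common kernels of its forms in $p$ and in $q$. Take $p,q,r$ from Lemma~\ref{lem:square}, and let $R$ be the set of roots of $r$ in $[M]$. For large $\lambda$, the point $z=e-\lambda(p,q)$ lies in $P_{\beta,[M]\setminus R}$. Each form takes the same value at $z$ and $e$.

This gives $Y$ and $\kappa$ for one list, and the same choices work for all nearby lists. The space of lists is compact. Take a finite subcover, the union of its sets $Y$, and the smallest $\kappa$.
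\end{proof}

Three things remain to be done. The cones must be replaced by translates of a single ball, the learner's neurons must be made pure, and one neuron must not serve several copies of the problem. Widely separated scales take care of the first two. For the third, we spread each copy along its own subspace.

\begin{lemma}\label{lem:lower}
Fix $W$, $m$ and $\delta>0$. For a dense open set of norms $K$, the following holds. For every learner that maps $m$ examples to some $\hat h\in\cG_W$, there is a finitely supported distribution $P$, realizable by $\cH_k$, with
\[
\mathbb E\,L_P(\hat h,K)\ge\tfrac12\left(1-W/W_0\right)-\delta .
\]
\end{lemma}

\begin{proof}
Choose $L$ large, then $\theta\in(0,1)$ small, then $M$ large, so that
\begin{equation}\label{eq:budget}
\frac{W+5D+1}{L}+D\theta+\frac{D}{M\theta^m}\le\delta .
\end{equation}
Take $Y$ and $\kappa$ from Lemma~\ref{lem:witness}. Fix a nonempty open set of norms $\cU$. By $(\ast)$ it suffices to work with translates of a $\cU$-ball.

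\emph{Step 1: the ball.} Choose $u\in Q$ with $u-Y\subseteq Q$. Choose $\lambda\ge1$ with $\lambda e-u\in Q$ for all $e\in Y\cap Q$. Number the triples $(j,\beta,T)$, where $j\in[L]$, $\beta\in\mathcal B$ and $T\subseteq[M]$, by consecutive integers $i$, so that each $j$ occupies a block of consecutive indices. For a large number $\omega$, put
\[
\Delta_i(p,q)=(\omega^ip,\ \omega^{-i}q),\qquad
Z=\bigcup_{i=(j,\beta,T)}\Delta_i\Big(\lambda(Y\cap Q)\ \cup\ \big(u-(Y\cap P_{\beta,T})\big)\Big).
\]
Then $Z\subseteq Q$. For large $\omega$, every $i=(j,\beta,T)$ satisfies
\begin{equation}\label{eq:sep}
u-\Delta_i^{-1}Z\subseteq P_{\beta,T}.
\end{equation}
Indeed, the $i$th term of the union contributes points of $-Q$ and of $P_{\beta,T}$. For $\zeta$ in any other term, $\Delta_i^{-1}\zeta$ arises from a fixed finite subset of $Q$ by multiplying one component by at least $\omega$ and the other by a positive number. So its value of $p(t)+\beta(t)q(t)$ exceeds that of $u$ for all $t\in[M]$. We also take $\omega$ so large that
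\begin{equation}\label{eq:omega}
2\omega^{-1/2}(1+|v|)<\kappa\qquad\text{for all }v\in Y\cup\lambda Y.
\end{equation}

Write $\R^d=E\times E\times\R^{d'}$, and identify $E$ with the first factor. For $g\in[G]$ let $\pi_g(z,s,s')=z-gs\in E$. The open convex cone $\Gamma=\bigcap_g\pi_g^{-1}(Q)$ contains $Q$. Let $B$ be a $\cU$-ball given by Lemma~\ref{lem:tip} for $Z$ and $\Gamma$. The cone $\Delta_iP_{\beta,T}$ is convex and closed under subtracting elements of $Q$. So \eqref{eq:sep} gives, for all $g$ and $i$,
\begin{equation}\label{eq:proj}
\pi_g(B)\subseteq Q,\qquad \pi_g(\Delta_iu-B)\subseteq\Delta_iP_{\beta,T}.
\end{equation}
Since $B$ is centrally symmetric, $\Delta_iu-B$ is a translate of $B$.

\emph{Step 2: the examples.} Let $\rho$ be the largest norm of a point in $\bigcup_i\Delta_i(Y\cup\lambda Y)$. Let $\Sigma\subseteq E$ be a cubic grid with $L$ points per side and spacing greater than $4\rho\sqrt d$, translated by a large multiple of the pair of constant polynomials $(1,-1)$. For $g\in[G]$ and $s\in\Sigma$, put $o_{g,s}=(gs,s,0)$. The negative example $(g,s)$ has ball $o_{g,s}+B$. The positive example $(g,s,i)$ has ball $o_{g,s}+\Delta_iu-B$. By the definition of $Z$,
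\begin{equation}\label{eq:points}
\begin{aligned}
&o_{g,s}+\Delta_i\lambda e&&\text{is in the negative ball for all }e\in Y\cap Q,\\
&o_{g,s}+\Delta_iz&&\text{is in the positive ball for all }z\in Y\cap P_{\beta,T}.
\end{aligned}
\end{equation}

For $\mathbf t\in[M]^G$, define $h_{\mathbf t}\in\cH_k$ as follows. For each $g$ it has two neurons, with inputs $p(t_g)$ and $q(t_g)$, where $(p,q)=\pi_g(x)$. It outputs $-1$ exactly when the sum of these $2G$ neurons exceeds $1$.

We have $\pi_{g'}(o_{g,s})=(g-g')s$. If $\Sigma$ is translated far enough, then on every ball attached to $o_{g,s}$ the two neurons of each $g'\ne g$ have inputs of strictly opposite signs, and they cancel. By \eqref{eq:proj}, both neurons of $g$ have positive input on the negative ball. If $t_g\in T$, at least one of them has negative input at each point of the positive ball. So these closed balls lie in open sets on which $h_{\mathbf t}$ is correct.

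Define $P_{\mathbf t}$ as follows. Draw $g,s,j,\beta$ independently and uniformly. Let $T$ contain $t_g$, and every other element of $[M]$ independently with probability $\theta$. Output the negative example $(g,s)$ or the positive example $(g,s,(j,\beta,T))$, each with probability $1/2$. Then $h_{\mathbf t}$ has risk zero under $P_{\mathbf t}$.

\emph{Step 3: a fixed classifier.} Fix $\hat h\in\cG_W$. On $E\times E$, each of its $W$ forms can be written $F(z,s)=f(z)+f'(s)+f_0$, with $f,f'$ linear. Thus
\[
F(o_{g,s}+z)=f(z)+(gf+f')(s)+f_0\qquad(z\in E).
\]
Say that $F$ \emph{belongs} to $g$ if $|gf+f'|<|f|/2$. A form belongs to at most one $g$. We discard four kinds of tuples $(g,s,j,\beta)$.

First, discard $g$ if more than $D$ forms belong to it. This has probability at most $W/W_0$.

Second, discard $s$ if some form not belonging to $g$ has nonconstant sign on $\{o_{g,s}+z:z\in E,\ |z|\le\rho\}$. This requires $f\ne0$ and $|(gf+f')(s)+f_0|\le\rho|f|$. Some coefficient of $gf+f'$ has size at least $|f|/(2\sqrt d)$, so the inequality holds for at most one point on each grid line in that direction. The total probability is at most $W/L$.

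Third, for a form belonging to $g$, write
\[
F(o_{g,s}+\Delta_i(p,q))=\omega^if_1(p)+\omega^{-i}f_2(q)+c.
\]
Compare the sizes $\omega^i|f_1|$, $\omega^{-i}|f_2|$ and $|c|$, which are not all zero. The ratio of two nonzero sizes is monotone in $i$, and changes by a factor of at least $\omega$ at each step. Hence, in all but three blocks $j$, one and the same term exceeds the other two by a factor of at least $\sqrt\omega$ throughout the block. Discard $j$ if it is exceptional for some form belonging to $g$. This has probability at most $3D/L$. Otherwise the normalized dominant terms make up a list of at most $D$ pure forms, which depends only on $\hat h,g,s,j$.

Fourth, discard $\beta$ if it is exceptional for this list in Lemma~\ref{lem:witness}. This has probability at most $(2D+1)/L$.

For each remaining tuple, Lemma~\ref{lem:witness} provides $R,e,z$ that do not depend on $T$. Suppose $T\cap R=\emptyset$, and let $i=(j,\beta,T)$. Then $z\in P_{\beta,T}$. Each pure form in the list has the same sign, and absolute value above $\kappa$, at $z$ and $\lambda e$. By \eqref{eq:omega}, each form belonging to $g$ has the same sign at the two points in \eqref{eq:points}. So do the other forms, because $s$ was not discarded. Hence $\hat h$ has loss $1$ on at least one of the two examples.

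\emph{Step 4: the sample does not reveal $t_g$.} Draw $\mathbf t$ uniformly, and train on $m$ examples from $P_{\mathbf t}$. We may reveal to the learner the variables $g,s,j,\beta,T$ behind each example. Let $I_g$ be the intersection of the sets $T$ seen with $g$, or $[M]$ if there are none. The likelihood of $T$ is the same for all $t_g\in T$, so the posterior of $t_g$ is uniform on $I_g$. Also $|I_g|-1$ stochastically dominates a $\mathrm{Binomial}(M-1,\theta^m)$ variable, so $\mathbb E[1/|I_g|]\le1/(M\theta^m)$.

Now draw a test tuple. Its set $R$ is determined by $\hat h,g,s,j,\beta$; take $R=\emptyset$ if the tuple is discarded. Therefore
\[
\Pr[T\cap R\ne\emptyset]\le\Pr[t_g\in R]+D\theta\le\frac D{M\theta^m}+D\theta .
\]
With Step 3 and \eqref{eq:budget}, the expected risk averaged over $\mathbf t$ is at least $\frac12(1-W/W_0-\delta)$. Some $\mathbf t$ attains at least the average.
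\end{proof}

\subsection{Wider Networks Can Learn}

For the upper bound we follow the compression argument of Montasser et al.\ \cite{mhs}, which builds on Moran and Yehudayoff \cite{my}. Used as it stands, it takes a majority of $O(d\log k)$ networks. We remove the logarithm by using more accurate voters and the unbalanced double sampling of \cite{kpw}.

\begin{lemma}\label{lem:upper}
There is $\nu=O(k^2d^2\log^2(kd))$ such that, for every norm $K$, some learner with outputs in $\cG_{6kd}$ satisfies
\[
\Pr[L_P(\hat h,K)>\epsilon]\le m^\nu(1-\epsilon)^{m-\nu}
\]
for all $m>\nu$, all $\epsilon\in(0,1)$ and all $P$ realizable by $\cH_k$.
\end{lemma}

\begin{proof}
Put $\gamma=1/(256k)$ and $J=6d$. The VC-dimension of $\cH_k$ is $O(kd\log(kd))$. By the $\epsilon$-net theorem \cite{behw}, there is $n=O(k^2d\log^2(kd))$ with the following property. Every finitely supported distribution on labeled points has $n$ points in its support such that each $h\in\cH_k$ consistent with them has ordinary error at most $\gamma$.

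Fix a rule that maps each realizable sequence of examples to a member of $\cH_k$ with zero adversarial loss on it. Given the sample, let the \emph{pool} consist of the outputs of this rule on all $n$-tuples of sample examples. Let $X$ be the set of all points of the sample's balls, with their labels. Every finitely supported distribution on $X$ has a pool member of error at most $\gamma$: use $n$ examples whose balls contain the net. The pool is finite, so only finitely many error patterns occur. By the minimax theorem, there is a distribution on the pool that errs at each point of $X$ with probability at most $\gamma$.

Draw $J/\gamma$ networks independently from this distribution. Let $\mathcal E$ be the event that at least $3d$ of the first $J$ err at a common point of $X$. Given the first $J$ networks and such a point, Markov's inequality shows that with probability at least $1/2$ at most $3J$ networks err there in total. The $kJ/\gamma$ hidden neurons have at most $(6ek/\gamma)^d$ sign patterns on $\R^d$, so there are at most twice that many error patterns on $X$. Under a random reordering, a pattern with at most $3J$ errors has at least $3d$ of them in the first $J$ positions with probability at most $2^J(3\gamma)^{3d}=(12\gamma)^{3d}$. Therefore
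\[
\Pr[\mathcal E]\le4\,(6ek/\gamma)^d(12\gamma)^{3d}<4\,(2k)^{-d}\le1 .
\]

So the majority of some $J$ pool members is correct on all of $X$, and the learner outputs such a majority. It lies in $\cG_{6kd}$ and is determined by $\nu=Jn$ sample indices. For a fixed sequence of indices, a majority of risk above $\epsilon$ has zero loss on the other examples with probability at most $(1-\epsilon)^{m-\nu}$. A union bound finishes the proof.
\end{proof}

The two bounds match up to a constant factor.

\begin{theorem}\label{thm:learn}
Let $d\ge4$. A generic norm $K$ on $\R^d$ has the following property for all $k\ge2$, all $W$ and all sample sizes $m$. Every learner with outputs in $\cG_W$ satisfies
\[
\sup_{P\text{ realizable by }\cH_k}\mathbb E\,L_P(\hat h,K)\ \ge\ \frac12\left(1-\frac{W}{\lfloor k/2\rfloor\,\lfloor(d+2)/6\rfloor}\right).
\]
Conversely, for every norm, a learner with outputs in $\cG_{6kd}$ reaches risk at most $\epsilon$ with probability $1-\delta$ on every realizable distribution, from a number of examples polynomial in $k$, $d$, $1/\epsilon$ and $\log(1/\delta)$.
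\end{theorem}

\begin{proof}
Intersect the dense open sets of Lemma~\ref{lem:lower} over all $k,W,m$ and rational $\delta>0$. The converse follows from Lemma~\ref{lem:upper}.
\end{proof}

For $d\ge22$ the denominator exceeds $k$. So under a generic norm no class $\cH_k$ with $k\ge2$ is properly robustly learnable, although $\cH_1$ is properly robustly learnable under every norm.

\section{Extending to $\ell_p$ attacks behind linear features}

Suppose the network reads $d$ fixed linear features of an input in $\R^n$, given by a surjective map $\Phi:\R^n\to\R^d$. Let the adversary perturb the raw input within the $\ell_p$ unit ball $B_p^n$. The network then faces the norm with unit ball $\Phi B_p^n$. Its ordinary VC-dimension does not depend on $\Phi$, and neither does the adversarial VC-dimension of a single neuron. For two neurons the answer depends on the conjugate exponent $p^*=p/(p-1)$. The exceptional role of even exponents is classical in the isometric theory of $L_p$ spaces \cite{neyman}.

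\begin{theorem}\label{thm:lp}
Let $d\ge4$, $k\ge2$ and $1\le p\le\infty$, and let $\sigma$ be sign, ReLU, sigmoid or tanh. Then $\sup_{n,\Phi}\AVC(\cH_k^\sigma,\Phi B_p^n)$ is finite if and only if $p^*$ is an even integer, that is, $p\in\{2,4/3,6/5,\dots\}$.
\end{theorem}

\begin{proof}
Write $s_K(u)=\max_{z\in K}\langle u,z\rangle$. If $\Phi$ has columns $\xi_l$ and $p^*<\infty$, then $K=\Phi B_p^n$ has $s_K(u)^{p^*}=\sum_l|\langle u,\xi_l\rangle|^{p^*}$.

If $p^*$ is an even integer, this is a homogeneous polynomial of degree $p^*$ in $d$ variables. Taking its coefficients as parameters puts all the bodies $\Phi B_p^n$ in one semialgebraic family. All the loss functions then lie in one definable family, which has finite VC-dimension.

Now let $p^*$ be finite and not an even integer, and fix $m$. View $\mathbb C^2=\R^4$ as a subspace of $\R^d$. Choose distinct $\phi_1,\dots,\phi_m\in(0,\pi/2)$, and distinct $t_S\in(0,1)$ for $S\subseteq[m]$. Put
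\[
u_S(\phi)=\tfrac1{\sqrt2}\,e^{\mathrm i\phi}(1,e^{\mathrm it_S}),\qquad x_j=(-\sqrt2\,e^{\mathrm i\phi_j},0).
\]
Let $C_S$ be the wedge on which $\langle u_S(0),z\rangle$ and $\langle u_S(\pi/2),z\rangle$ are both nonnegative. The vectors $u_S(\phi)$, $0\le\phi\le\pi/2$, are the unit vectors in the cone spanned by its two normals, and $\langle u_S(\phi),x_j\rangle=-\cos(\phi-\phi_j)$. Define
\[
\mu_{j,S}(K)=\min_{0\le\phi\le\pi/2}\big[s_K(u_S(\phi))-\cos(\phi-\phi_j)\big].
\]
By the minimax theorem, $x_j+K$ misses $C_S$ if $\mu_{j,S}<0$, and meets its interior if $\mu_{j,S}>0$. For the Euclidean ball, every $\mu_{j,S}$ is zero and is attained only at $\phi_j$. We break all these ties at once.

The vectors $u_S(\phi_j)$ are pairwise nonparallel. So the functions $\xi\mapsto|\langle u_S(\phi_j),\xi\rangle|^{p^*}$ are linearly independent, since each fails to be $C^\infty$ exactly on its own hyperplane. Normalize the rotation-invariant measure on the sphere so that $\int|\langle u,\xi\rangle|^{p^*}d\xi=1$ for unit $u$. By independence, there is a continuous $g$ for which $\Psi(u)=\int|\langle u,\xi\rangle|^{p^*}g(\xi)\,d\xi$ equals $1$ at $u_S(\phi_j)$ if $j\in S$, and $-1$ there otherwise. For small $\epsilon>0$, the formula
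\[
s_K(u)^{p^*}=\int|\langle u,\xi\rangle|^{p^*}(1+\epsilon g(\xi))\,d\xi
\]
defines a norm ball $K$, with $s_K^{p^*}=1+\epsilon\Psi$ on the sphere.

If $j\notin S$, then taking $\phi=\phi_j$ gives $\mu_{j,S}<0$. If $j\in S$, the bracket is positive near $\phi_j$ because $\Psi>0$ there, and it is positive elsewhere for small $\epsilon$. So $\mu_{j,S}>0$. Replacing the integral by a fine Riemann sum preserves these strict inequalities and makes $K$ equal to some $\Phi B_p^n$. For $p=1$, approximate any of these bodies by a polytope $\conv\{\pm\xi_l\}=\Phi B_1^n$.

Finally, use \eqref{eq:wedge} with $\ell_1=-\lambda\langle u_S(0),\cdot\rangle$ and $\ell_2=-\lambda\langle u_S(\pi/2),\cdot\rangle$. For large $\lambda$, this network has loss $1$ on $(x_j,1)$ exactly when $j\in S$. Hence the adversarial VC-dimension is at least $m$.
\end{proof}

The open set in Lemma~\ref{lem:lower} contains polytopes. So for every sample size, its lower bound also holds under $\ell_1$ attacks for networks that read suitable linear features.

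\section{Conclusion}

We determined when the norm-independent guarantee for one neuron extends to a tame affine-invariant class. It extends in the plane, and in higher dimensions exactly when all decision regions are convex polyhedra. For sign networks, more data cannot restore the guarantee. Widening the first layer by a factor of order $d$ does restore it, and this factor is optimal.

Theorems~\ref{thm:class} and~\ref{thm:learn} concern generic norms. For a fixed $\ell_p$ norm and a fixed tame class, the loss class is definable and its VC-dimension is finite, and we have not tried to compute it. We leave open the constant in Theorem~\ref{thm:learn}, which lies between about $1/12$ and $6$, and whether its lower bound also holds for $\ell_\infty$ attacks behind linear features.

\begin{thebibliography}{99}

\bibitem{cullina} D.~Cullina, A.~N. Bhagoji, and P.~Mittal. PAC-learning in the presence of evasion adversaries. arXiv:1806.01471, 2018.

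\bibitem{qi} Z.~Qi and T.~J. Wilder. Adversarial VC-dimension and sample complexity of neural networks. arXiv:1912.08865, 2019.

\bibitem{mhs} O.~Montasser, S.~Hanneke, and N.~Srebro. VC classes are adversarially robustly learnable, but only improperly. In \emph{COLT}, 2019.

\bibitem{montasser} O.~Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

\bibitem{hs} S.~Hanneke and A.~Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

\bibitem{li} B.~Li, J.~Jin, H.~Zhong, J.~E. Hopcroft, and L.~Wang. Why robust generalization in deep learning is difficult: Perspective of expressive power. arXiv:2205.13863, 2022.

\bibitem{filmus} Y.~Filmus, S.~Moran, E.~Nesterova, N.~Rosenfeld, and A.~Shlimovich. Strategic PAC learnability via geometric definability. arXiv:2605.13426, 2026.

\bibitem{nt} M.~Nasz\'odi and S.~Taschuk. On the transversal number and VC-dimension of families of positive homothets of a convex body. \emph{Discrete Mathematics}, 310, 2010.

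\bibitem{hm} A.~Holmsen and J.~Matou\v{s}ek. No Helly theorem for stabbing translates by lines in $\R^3$. \emph{Discrete \& Computational Geometry}, 31, 2004.

\bibitem{wilkie} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the AMS}, 9, 1996.

\bibitem{vdd} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{flanders} H.~Flanders. On spaces of linear transformations with bounded rank. \emph{Journal of the London Mathematical Society}, 37, 1962.

\bibitem{my} S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 63, 2016.

\bibitem{kpw} J.~Koml\'os, J.~Pach, and G.~Woeginger. Almost tight bounds for $\epsilon$-nets. \emph{Discrete \& Computational Geometry}, 7, 1992.

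\bibitem{behw} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36, 1989.

\bibitem{neyman} A.~Neyman. Representation of $L_p$-norms and isometric embedding in $L_p$-spaces. \emph{Israel Journal of Mathematics}, 48, 1984.

\end{thebibliography}

\end{document}
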